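# The Price of Tuning Huber Estimators for Many Heavy-Tailed Means

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data-driven rules for the robustification parameter are designed to reproduce worst-case deviation bounds. We ask whether the data can find the parameter that is best for the problem at hand. Suppose that $d$ means are estimated from $n$ observations with independent coordinates and variances at most $\sigma^2$, and that each of $M$ balanced groups of coordinates receives a parameter from a grid of at most $1/\delta$ values. Accuracy is measured by the error exceeded in at most a fraction $\delta$ of the coordinates. When the statistician is allowed $2\delta$ in place of $\delta$, the minimax excess over an oracle who knows the true means is of order
$$\frac{\sigma\log(1/\delta)}{\sqrt{n\min\{n,\log(d/(M\delta))\}}}.$$
We prove this for all sufficiently small $\delta\ge\max(1/d,e^{-cn})$ when the oracle's estimators use half of the sample. When they use the whole sample, we also require $d/M$ to lie between a power of $\log n$ and a power of $n$. For fixed $\delta$, the excess is thus $o(\sigma/\sqrt n)$ as $n$ and $d/M$ grow. The upper bounds rest on a method for estimating quantiles of the actual errors of any estimator from held-out data. This method needs only a covariance matrix of large effective rank, and no symmetry, common noise law or knowledge of $\sigma$.

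**Keywords:** Cross-validation; Empirical Bayes; Heavy tails; Huber loss; Oracle inequality; Tuning parameters

## 1 Introduction

Studies in genomics, imaging and finance often estimate thousands of means at once from skewed, heavy-tailed samples. A standard tool is Huber's estimator. For $\tau>0$ and real or complex $x$, let $\psi_\tau(x)=x\min(1,\tau/|x|)$. Given real observations $X_1,\dots,X_n$, we take the estimator to be the smallest solution $t$ of
$$\sum_{i=1}^n\psi_\tau(X_i-t)=0. \tag{1}$$
If the variance is $\sigma^2$, $n\ge 8z$ and $\tau=\sigma\sqrt{n/z}$, its error is $O(\sigma\sqrt{z/n})$ with probability at least $1-2e^{-z}$ (Fan, Li and Wang, 2017; see also Catoni, 2012).

Wang et al. (2021) proposed calibrating $\tau$ by a censored second moment equation, which removes the need to know $\sigma$. They were motivated by large-scale problems with many robustification parameters, where cross-validation is costly and assesses mean squared error rather than deviations. Lee and Valiant (2022) used an equation of the same type to attain the optimal sub-Gaussian constant, and Rubtsov (2026) gave explicit finite-sample constants for a related estimator.

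These rules aim at the worst case, and the best parameter for a given distribution can be very different. For sharply peaked symmetric noise, a small $\tau$ can reduce the error by an arbitrarily large factor. For skewed noise, the same choice causes a large bias. To tell these cases apart, one must compare the estimates with the true mean. A single mean is known only to within about $\sigma/\sqrt n$, which is the size of the errors being compared.

This paper shows that the size of a large-scale problem removes the obstacle. For an estimate $\boldsymbol a$ of $\boldsymbol\mu\in\mathbb R^d$, define its *deviation at level* $\delta$ by
$$Q_\delta(\boldsymbol a)=\min\big\{t\ge0:\ \#\{j:|a_j-\mu_j|>t\}\le\delta d\big\}. \tag{2}$$

First, we estimate $Q_\delta(\boldsymbol a)$, up to a small change in $\delta$, from held-out data with a finite covariance matrix. When the effective rank is large, the precision is finer than the standard error of a held-out mean. This gives an oracle inequality with leading constant one for arbitrary candidate estimators (Theorem 1). Second, for Huber estimators with independent coordinates and a finite grid, we remove the loss from sample splitting. The selected estimator and the oracle both use all the observations (Theorem 2). Third, we prove a lower bound for all estimators (Theorem 3). Together these results determine the minimax price of tuning in the ranges stated in the abstract (Corollary 1). The price is of order $\sigma\sqrt{\log(1/\delta)/n}$ when every coordinate has its own parameter, and it falls as more coordinates share one.

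Competing with an oracle across many parallel problems goes back to Robbins (1951). Ignatiadis et al. (2023) do so for replicated data with nonparametric noise, and Bellec and Koriyama (2025) tune robust regression under a Gaussian design. Both concern squared error. Logarithmic gains in resolution are known in Gaussian deconvolution (Carroll and Hall, 1988), in the estimation of nonsmooth functionals (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011), and in learning populations of binomial parameters (Vinayak et al., 2019). Our lower bound builds on the moment matching method of this literature.

The closest technical antecedent is Zhou, Li and Zhang (2021). They estimate smooth and nonsmooth functionals under non-Gaussian noise by Taylor expansions with $U$-statistics, and we apply such an expansion to a complex exponential. The new elements here are the tuning problem and its minimax rate, including the dependence on $\delta$ and $M$, the adaptive estimation of error quantiles under second moments alone, and the full-sample comparison.

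Section 2 develops the validation method, Section 3 applies it to Huber estimators, and Section 4 treats multiple testing. Proofs are in the Appendix. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

## 2 Robust data-adaptive validation

### 2.1 Motivation

Let $\boldsymbol X_1,\dots,\boldsymbol X_{2m}$ be an i.i.d. validation sample in $\mathbb R^d$ with mean $\boldsymbol\mu$ and covariance matrix $\boldsymbol\Sigma$. Let $\sigma^2>0$ be any upper bound on $\max_j\Sigma_{jj}$, and let $\|\cdot\|$ be the spectral norm. The effective number of coordinates is
$$r=d\sigma^2/\|\boldsymbol\Sigma\|.$$
It is at least the effective rank $\operatorname{tr}(\boldsymbol\Sigma)/\|\boldsymbol\Sigma\|$, and it is at least $d$ for uncorrelated coordinates.

Validation works for squared error because noise adds the same constant to the expected loss of every candidate. Quantiles have no such property. Held-out residuals show the errors blurred by noise whose law is unknown and varies across coordinates.

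We remove the blur by estimating $e^{\mathrm i\omega\mu_j}$ directly. For $p$ close to $\mu_j$, the product $\prod_{i\le m}\{1+\mathrm i\omega(X_{ij}-p)/m\}$ has mean close to $e^{\mathrm i\omega(\mu_j-p)}$. Its second moment is about $e^{\omega^2\Sigma_{jj}/m}$, whatever the shape of the noise. Averaging over coordinates should therefore permit frequencies up to order $\sqrt{m\log r}/\sigma$.

The following version has smaller bias. Let $p_j$ be the $\lceil m/2\rceil$-th smallest of $X_{m+1,j},\dots,X_{2m,j}$. Put $U_{j,0}=1$ and
$$U_{j,l}=\binom ml^{-1}\sum_{1\le i_1<\dots<i_l\le m}\ \prod_{s=1}^l(X_{i_sj}-p_j).$$
With $B=2+e^{m/4}$, define
$$H_j(\omega)=e^{\mathrm i\omega p_j}\sum_{l=0}^m\frac{(\mathrm i\omega)^l}{l!}U_{j,l},\qquad K_j(\omega)=\psi_B\{H_j(\omega)\}. \tag{3}$$

**Proposition 1.** Let $0<k\le m$, $\omega_k=\sqrt{mk}/(32\sigma)$ and $\theta=|\omega|/\omega_k\le1$. For any $S\subseteq\{1,\dots,d\}$ and fixed complex numbers $|c_j|\le1$,
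$$\mathbb E\Big|\sum_{j\in S}c_j\{K_j(\omega)-e^{\mathrm i\omega\mu_j}\}\Big|\le\theta\Big\{e^{k/180}\frac{\sqrt{|S|\,\|\boldsymbol\Sigma\|}}{\sigma}+5|S|e^{-m/5}\Big\}.$$

### 2.2 Adaptive validation of deviations

Suppose we are given $N$ candidate vectors and a partition of the coordinates into groups $G_1,\dots,G_M$. Both may be computed in any way from independent training data. Let $\mathcal A$ consist of the vectors that agree with one of the candidates on each group.

Fix $0<\delta<1/2$ and $0<\varepsilon\le1$, and put $\eta=\varepsilon\delta/8$ and $L=\lceil\log(1/\eta)\rceil$. Let $\xi$ have density proportional to $\{\sin(2x)/(2x)\}^{2L}$. Its characteristic function $\varphi$ vanishes outside $[-4L,4L]$. For $t\ge0$ and dyadic $h\in\{2^l:l\in\mathbb Z\}$, estimate the fraction of absolute errors below $t$ by
$$\widehat F_{\boldsymbol a,h}(t)=\frac1\pi\int\frac{\sin(t\omega)}{\omega}\,\varphi(h\omega)\operatorname{Re}\Big\{\frac1d\sum_{j=1}^dK_j(\omega)e^{-\mathrm i\omega a_j}\Big\}\,d\omega. \tag{4}$$
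This function is continuous and tends to one as $t\to\infty$.

The best $h$ depends on $\sigma$ and $r$. We avoid choosing it by intersecting intervals, in the manner of Lepski (1991). Let $\widehat t_h(u)=\min\{t\ge0:\widehat F_{\boldsymbol a,h}(t)\ge1-u\}$ and
$$I_h=\big[\widehat t_h(\delta+6\eta)-h,\ \widehat t_h(\delta+2\eta)+h\big],\qquad J_h=\bigcap_{h'\ge h}I_{h'}. \tag{5}$$
Define $\widehat q(\boldsymbol a)$ as the left endpoint of the intersection of all nonempty $J_h$, or as zero if there are none. Let $\widehat{\boldsymbol\mu}$ minimize $\widehat q$ over $\mathcal A$.

**Theorem 1.** Let $0<k\le\min\{m,\log(r/M)\}$ and $\Delta=512\,\sigma L/\sqrt{mk}$. With probability at least $1-32Ne^{-k/5}/(\varepsilon\delta)$,
$$Q_{(1+\varepsilon)\delta}(\boldsymbol a)-\Delta\le\widehat q(\boldsymbol a)\le Q_\delta(\boldsymbol a)+\Delta\quad\text{for all }\boldsymbol a\in\mathcal A, \tag{6}$$
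and consequently
$$Q_{(1+\varepsilon)\delta}(\widehat{\boldsymbol\mu})\le\min_{\boldsymbol a\in\mathcal A}Q_\delta(\boldsymbol a)+2\Delta. \tag{7}$$

The procedure uses none of $\sigma$, $r$ or $k$. The minimum in (7) is taken over realized errors, so the oracle chooses after seeing both the candidates and the truth.

**Remark 1.** We note three consequences.

(i) The candidates may be the estimators of Wang et al. (2021) at censoring levels $z=1,2,4,\dots$. The censored equation then sets the scale of each coordinate, and (7) selects its level. The groups may be formed from estimated skewness or kurtosis.

(ii) On the event (6), the intervals $\widehat\mu_j\pm\{\widehat q(\widehat{\boldsymbol\mu})+\Delta\}$ miss at most $(1+\varepsilon)\delta d$ means. Their half-width exceeds the oracle's deviation by at most $2\Delta$. Prior bounds on $\boldsymbol\Sigma$ are needed only to evaluate $\Delta$.

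(iii) Entrywise covariance estimation is covered by taking $\boldsymbol X=\operatorname{vec}(\boldsymbol W\boldsymbol W^\intercal)$ for a centered vector $\boldsymbol W$ with four moments. Linear regression with known Gram matrix $\mathbf S$ is covered by taking $\boldsymbol X=\widetilde{\boldsymbol\theta}+\mathbf S^{-1}\boldsymbol Z(Y-\boldsymbol Z^\intercal\widetilde{\boldsymbol\theta})$ for a training estimate $\widetilde{\boldsymbol\theta}$, provided this vector has finite covariance.

## 3 Robust data-adaptive Huber tuning

In this section there are $n=4m$ i.i.d. observations in total. Their coordinates are independent, with variances at most $\sigma^2$ and otherwise arbitrary laws. The groups are fixed, as is a grid $\mathcal T\subset(0,\infty)$ of $N$ values. For $\boldsymbol\tau\in\mathcal T^M$, let $\widehat{\boldsymbol\mu}^{(n')}_{\boldsymbol\tau}$ apply (1) to the first $n'$ observations of each coordinate, with the parameter assigned to its group.

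### 3.1 Full-sample method

Theorem 1 competes with the best $\widehat{\boldsymbol\mu}_{\boldsymbol\tau}^{(n/2)}$. To compete with the best $\widehat{\boldsymbol\mu}_{\boldsymbol\tau}^{(n)}$, we must predict the law of an estimator based on more observations than we can spare. Two cases arise. When nearly all of the distribution lies in an interval much shorter than $\tau$, the estimator is nearly linear, and we extrapolate by a product formula in the spirit of Good and Toulmin (1956). Otherwise a normal approximation applies to the sign of its estimating function, and we extrapolate in the sample size, as Bickel and Yahav (1988) do for the bootstrap.

Let $k=\log\min(n,d/M)$ and $B'=e^{k/20}$. Split the sample into quarters and compute $K_j$ from the first two. Call $(j,\tau)$ *concentrated* if some closed interval of length $\tau/4$ contains all but at most a fraction $n^{-1/4}$ of the third quarter of coordinate $j$.

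In the concentrated case, let $f'$ be the Huber estimate from the third quarter, and set
$$\Gamma_{j,\tau}(\omega)=\psi_{B'}\Big(e^{\mathrm i\omega f'}\prod_{i>3m}\big[4\exp\{\mathrm i\omega\psi_\tau(X_{ij}-f')/n\}-3\big]\Big). \tag{8}$$
Otherwise, let $J=\lceil k/80\rceil$, $n_l=m-(l-1)\lfloor m/(2J)\rfloor$ and $y_l=n/n_l$ for $l\le J$. Let $f^{(l)}$ be the Huber estimate from the first $n_l$ observations of the fourth quarter, and set
$$\Gamma_{j,\tau}(\omega)=\sum_{l=1}^J\gamma_le^{\mathrm i\omega f^{(l)}},\qquad\gamma_l=\prod_{s\ne l}\frac{y_s-1}{y_s-y_l}. \tag{9}$$

Define $\widehat F_{\boldsymbol\tau,h}$ by (4), replacing $e^{-\mathrm i\omega a_j}$ with the complex conjugate of $\Gamma_{j,\tau}(\omega)$ at the parameter assigned to $j$. Obtain $\widehat q(\boldsymbol\tau)$ from (5), and let $\widehat{\boldsymbol\tau}$ minimize it.

**Theorem 2.** Assume that the coordinates are independent, $n\ge C$ and $d>M$. With probability at least $1-CN\log(n)e^{-ck}/(\varepsilon\delta)$,
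$$Q_{(1+\varepsilon)\delta}\big(\widehat{\boldsymbol\mu}^{(n)}_{\widehat{\boldsymbol\tau}}\big)\le\min_{\boldsymbol\tau\in\mathcal T^M}Q_\delta\big(\widehat{\boldsymbol\mu}^{(n)}_{\boldsymbol\tau}\big)+\frac{C\sigma\log\{8/(\varepsilon\delta)\}}{\sqrt{n\log\min(n,d/M)}}.$$

### 3.2 Minimax optimality

Call the groups *balanced* if each has at most $2d/M$ coordinates, and write
$$\rho=\frac{\sigma\log(1/\delta)}{\sqrt{n\min\{n,\log(d/(M\delta))\}}}.$$

**Theorem 3.** There is an absolute constant $c_0>0$ with the following property. Suppose that the groups are balanced, $\max(1/d,e^{-c_0n})\le\delta\le c_0$ and $n/2\le n'\le n$. Then there is a two-point grid $\mathcal T$ such that every estimator $\widehat{\boldsymbol\mu}$ based on $n$ observations satisfies
$$\mathbb P\Big\{Q_{2\delta}(\widehat{\boldsymbol\mu})\ge\min_{\boldsymbol\tau\in\mathcal T^M}Q_\delta\big(\widehat{\boldsymbol\mu}^{(n')}_{\boldsymbol\tau}\big)+c\rho\Big\}\ge0.4$$
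for some distribution with independent coordinates supported in $[-\sigma,\sigma]$.

The estimator here may be randomized, may know $\sigma$, and need not be of Huber type.

Define the *price of tuning* $\Delta^*(n')$ as the infimum of all $\Delta$ with the following property. For every grid of at most $1/\delta$ values, some estimator satisfies
$$Q_{2\delta}(\widehat{\boldsymbol\mu})\le\min_{\boldsymbol\tau\in\mathcal T^M}Q_\delta\big(\widehat{\boldsymbol\mu}^{(n')}_{\boldsymbol\tau}\big)+\Delta$$
with probability at least $2/3$, under every distribution with independent coordinates and variances at most $\sigma^2$.

**Corollary 1.** Assume the conditions of Theorem 3, with $c_0$ sufficiently small.

(i) $c\rho\le\Delta^*(n/2)\le C\rho$.

(ii) If also $(\log n)^C\le d/M\le n^A$ for some $A\ge1$, then $c\rho\le\Delta^*(n)\le C\sqrt A\,\rho$.

The upper bounds are attained without knowledge of $\sigma$.

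**Remark 2.** If $M=d$ or $\delta=1/d$, then $\rho$ has the order of the sub-Gaussian bound $\sigma\sqrt{\log(1/\delta)/n}$. Thus a worst-case rule already attains the minimax price when every coordinate is tuned separately or only the largest errors matter. At the other extreme, fix $M$ and $\delta$ and let $d$ be a power of $n$. The price is then of order $\sigma/\sqrt{n\log d}$, so the logarithm of the dimension moves from the numerator to the denominator. Against the half-sample oracle, the improvement continues until the price reaches order $\sigma/n$.

## 4 Application to multiple testing

Robust multiple testing is usually calibrated by a normal approximation to the null distribution (Zhou et al., 2018). Proposition 1 gives a calibration that needs no null distribution. It follows the Fourier approach of Jin (2008) to counting zero means in Gaussian noise.

Return to the setting of Section 2, in which coordinates may be dependent. Let $R_1,\dots,R_N$ be rejection sets built from training data, each of size at least $s$. Let $\mathrm{FDP}_u(R)$ be the fraction of $j\in R$ with $|\mu_j|\le u$, so that $\mathrm{FDP}_0$ is the false discovery proportion. Define
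$$\widehat V(R)=\frac1{|R|}\sum_{j\in R}\int_{-1}^1(1-|x|)\operatorname{Re}K_j(x\omega_k)\,dx.$$
Unlike the earlier procedures, this one takes valid values of $\sigma$ and $k$ as inputs.

**Theorem 4.** Let $0<k\le\min\{m,\log(s\sigma^2/\|\boldsymbol\Sigma\|)\}$ and $u=64\sigma/\sqrt{\varepsilon mk}$. With probability at least $1-2Ne^{-k/5}/\varepsilon$,
$$\mathrm{FDP}_0(R_l)-\varepsilon\le\widehat V(R_l)\le\mathrm{FDP}_u(R_l)+2\varepsilon\quad\text{for all }l.$$

Report the largest $R_l$ with $\widehat V(R_l)\le\alpha-\varepsilon$, or nothing if none qualifies. On this event, the false discovery proportion is at most $\alpha$. The reported set is also at least as large as every $R_l$ with $\mathrm{FDP}_u(R_l)\le\alpha-3\varepsilon$.

## 5 Summary

When many coordinates share a tuning choice, the deviations of competing estimators can be measured more precisely than any single mean. Second moments suffice for this, and for independent coordinates Corollary 1 gives the exact order of the price of tuning in the stated ranges.

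The results are theoretical. The constants are large, and for large $M$ we have not given an efficient search over the $N^M$ assignments. The full-sample price remains undetermined for dependent coordinates and outside the range of Corollary 1(ii).

## References

Bellec, P. C. and Koriyama, T. (2025). Error estimation and adaptive tuning for unregularized robust M-estimator. *Journal of Machine Learning Research*, 26.

Bickel, P. J. and Yahav, J. A. (1988). Richardson extrapolation and the bootstrap. *Journal of the American Statistical Association*, 83, 387–393.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics*, 39, 1012–1041.

Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *Journal of the American Statistical Association*, 83, 1184–1186.

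Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'Institut Henri Poincaré B*, 48, 1148–1185.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *The Annals of Statistics*, 44, 2695–2725.

Fan, J., Li, Q. and Wang, Y. (2017). Estimation of high dimensional mean regression in the absence of symmetry and light tail assumptions. *Journal of the Royal Statistical Society, Series B*, 79, 247–265.

Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43, 45–63.

Ignatiadis, N., Saha, S., Sun, D. L. and Muralidharan, O. (2023). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. *Journal of the American Statistical Association*, 118, 987–999.

Jin, J. (2008). Proportion of non-zero normal means: Universal oracle equivalences and uniformly consistent estimators. *Journal of the Royal Statistical Society, Series B*, 70, 461–493.

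Lee, J. C. H. and Valiant, P. (2022). Optimal sub-Gaussian mean estimation in $\mathbb R$. *Proceedings of the 62nd IEEE Symposium on Foundations of Computer Science*. arXiv:2011.08384.

Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35, 454–466.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proceedings of the Second Berkeley Symposium*, 131–148.

Rubtsov, B. (2026). Finite-sample bounds for mean estimation with an estimated scale. arXiv:2612.09049.

Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *Proceedings of the 36th International Conference on Machine Learning*.

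Wang, L., Zheng, C., Zhou, W. and Zhou, W.-X. (2021). A new principle for tuning-free Huber regression. *Statistica Sinica*, 31, 2153–2177.

Zhou, F., Li, P. and Zhang, C.-H. (2021). High-order statistical functional expansion and its application to some nonsmooth problems. arXiv:2112.15591.

Zhou, W.-X., Bose, K., Fan, J. and Liu, H. (2018). A new perspective on robust M-estimation: Finite sample theory and applications to dependence-adjusted multiple testing. *The Annals of Statistics*, 46, 1904–1931.

# Appendix

## A Proofs of Results in Section 2

### A.1 Proof of Proposition 1

The case $\omega=0$ is trivial. Put $y_j=\omega(\mu_j-p_j)$ and $\beta=e^{1/4}/2<e^{-1/5}$.

*Step 1 (The medians).* At least $m/2$ of the observations defining $p_j$ are at distance at least $|p_j-\mu_j|$ from $\mu_j$. Hence $\mathbb E|p_j-\mu_j|\le2\sigma$ and $\mathbb E|y_j|\le\theta m/16$.

Call $j$ regular if $|p_j-\mu_j|\le4\sigma/\theta$, in which case $|y_j|\le m/8$. By Chebyshev's inequality and a union bound over subsets, $j$ is irregular with probability at most $2^m(\theta^2/16)^{m/2}\le\theta2^{-m}$. The irregular coordinates therefore contribute at most
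$$|S|(B+1)\theta2^{-m}\le4\theta|S|\beta^m$$
to the expectation.

*Step 2 (Bias).* Let $e_l(w)=\sum_{s=0}^lw^s/s!$, and define $V_{j,s}$ as $U_{j,s}$ with $\mu_j$ in place of $p_j$. Since $U_{j,l}=\sum_s\binom ls(\mu_j-p_j)^{l-s}V_{j,s}$,
$$H_j=e^{\mathrm i\omega p_j}\sum_{s=0}^m\frac{(\mathrm i\omega)^s}{s!}\,e_{m-s}(\mathrm iy_j)V_{j,s}. \tag{10}$$
For real $y$, Taylor's formula gives $|e_l(\mathrm iy)-e^{\mathrm iy}|\le|y|^{l+1}/(l+1)!$. Also $|y|^l/l!\le2^{-l}e^{2|y|}$. For regular $j$ it follows that
$$|e_m(\mathrm iy_j)-e^{\mathrm iy_j}|\le\beta^m|y_j|/m,\qquad|e_{m-s}(\mathrm iy_j)|\le1+2^{s-1}\beta^m\le2^s\quad(s\ge1).$$

Write $\mathbb E'$ for expectation given the medians. Then $\mathbb E'H_j=e^{\mathrm i\omega p_j}e_m(\mathrm iy_j)$, which has modulus at most $2$ for regular $j$. The conditional biases of the regular coordinates contribute at most $\theta|S|\beta^m/16$.

*Step 3 (Variance).* Independence of the observations gives
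$$\mathbb E(V_{j,s}V_{j',s'})=I(s=s')\,\Sigma_{jj'}^s\Big/\binom ms.$$
Let $\circ$ denote the entrywise product. By the Schur product theorem, $\boldsymbol\Sigma^{\circ(s-1)}\circ(\|\boldsymbol\Sigma\|\mathbf I-\boldsymbol\Sigma)$ is positive semidefinite, so $\|\boldsymbol\Sigma^{\circ s}\|\le\sigma^{2s-2}\|\boldsymbol\Sigma\|$. Moreover, $s!\binom ms\ge(m/e)^s$. Summing over regular $j\in S$, we obtain from (10) that
$$\mathbb E'\Big|\sum_jc_j(H_j-\mathbb E'H_j)\Big|^2\le\frac{|S|\,\|\boldsymbol\Sigma\|}{\sigma^2}\sum_{s\ge1}\frac1{s!}\Big(\frac{4e\omega^2\sigma^2}{m}\Big)^s\le\frac{|S|\,\|\boldsymbol\Sigma\|}{\sigma^2}\,\theta^2e^{k/90}.$$
The last step uses $4e\omega^2\sigma^2/m\le\theta^2k/90$ and convexity of the exponential. Taking square roots gives the first term of the proposition.

*Step 4 (Truncation).* The same calculation for one regular coordinate gives $\mathbb E'|H_j-\mathbb E'H_j|^2\le\theta^2e^{k/90}$. Since
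$$|K_j-H_j|\le\{|H_j-\mathbb E'H_j|-(B-2)\}_+\le\frac{|H_j-\mathbb E'H_j|^2}{4(B-2)},$$
truncation contributes at most $\theta|S|e^{-m/5}/4$. Adding the four contributions completes the proof. □

### A.2 Proof of Theorem 1

Write
$$F_{\boldsymbol a,h}(t)=\frac1d\sum_{j=1}^d\mathbb P_\xi(|\mu_j-a_j+h\xi|\le t).$$
By Fourier inversion, this equals (4) with $e^{\mathrm i\omega\mu_j}$ in place of $K_j(\omega)$. We begin with a deterministic statement.

**Lemma 1.** If $\sup_t|\widehat F_{\boldsymbol a,h}(t)-F_{\boldsymbol a,h}(t)|\le\eta$ for all dyadic $h\ge h_0$, then
$$Q_{(1+\varepsilon)\delta}(\boldsymbol a)-4h_0\le\widehat q(\boldsymbol a)\le Q_\delta(\boldsymbol a)+4h_0.$$

*Proof.* Since $L\ge2$,
$$\mathbb P(|\xi|>1)\le(\sin1)^{-2L}\int_2^\infty x^{-2L}\,dx\le e^{-L}\le\eta.$$
Let $T(t)$ be the fraction of coordinates with $|a_j-\mu_j|>t$. For $h\ge h_0$ we have
$$T(t+h)-2\eta\le1-\widehat F_{\boldsymbol a,h}(t)\le T(t-h)+2\eta.$$
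Hence $Q_{u+2\eta}-h\le\widehat t_h(u)\le Q_{u-2\eta}+h$ for the two values of $u$ in (5), and so
$$Q_{\delta+4\eta}\in I_h\subseteq[Q_{\delta+8\eta}-2h,\ Q_\delta+2h].$$
Take the smallest dyadic $h\ge h_0$. Then $J_h$ is nonempty, so $\widehat q(\boldsymbol a)\in J_h\subseteq I_h$, and $h<2h_0$. □

Condition on the training data and set
$$D(\omega)=\max_{\boldsymbol a\in\mathcal A}\Big|\frac1d\sum_je^{-\mathrm i\omega a_j}\{K_j(\omega)-e^{\mathrm i\omega\mu_j}\}\Big|.$$
Bound this maximum by a sum over groups and candidates, apply Proposition 1, and use $\sum_g|G_g|^{1/2}\le\sqrt{Md}$. For $|\omega|\le\omega_k$, this gives
$$\mathbb ED(\omega)\le N\theta\big\{e^{k/180}\sqrt{M/r}+5e^{-m/5}\big\}\le6N\theta e^{-k/5}.$$
With $h_0=4L/\omega_k$, we obtain
$$\mathbb E\sup_{\boldsymbol a,\,t,\,h\ge h_0}|\widehat F_{\boldsymbol a,h}(t)-F_{\boldsymbol a,h}(t)|\le\frac1\pi\int_{-\omega_k}^{\omega_k}\frac{\mathbb ED(\omega)}{|\omega|}\,d\omega\le4Ne^{-k/5}. \tag{11}$$
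As $4h_0=\Delta$, Markov's inequality and Lemma 1 prove (6). Inequality (7) follows from the definition of $\widehat{\boldsymbol\mu}$. □

## B Proofs of Results in Section 3

### B.1 Proof of Theorem 2

Throughout, $n$ is large, $h\ge h_0=4L/\omega_k$ and $\theta=|\omega|/\omega_k\le1$. In the first four steps we fix $(j,\tau)$ and drop these indices. Let $f_s$ denote the Huber estimate from $s$ fresh observations. Put $R(\omega)=e^{-\mathrm i\omega\mu}\Gamma(\omega)$ and
$$Z(t,h)=\frac1\pi\int\frac{\sin(t\omega)}\omega\,\varphi(h\omega)\operatorname{Re}R(\omega)\,d\omega.$$
We claim that, uniformly in $t$ and $h$,
$$\big|\mathbb EZ(t,h)-\mathbb P(|f_n-\mu+h\xi|\le t)\big|\le C\log(n)e^{-ck}. \tag{12}$$

*Step 1 (A crude bound).* The nodes $y_l$ lie in $[4,8]$ and are at least $1/J$ apart. Therefore
$$\sum_l|\gamma_l|\le\sum_l\frac{(7J)^{J-1}}{(l-1)!(J-l)!}\le(14e)^{J-1}\le B',$$
and $|\Gamma|\le B'$ in both cases.

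Let $W=\max_i|X_i-\mu|$, so that $\mathbb EW^2\le n\sigma^2$. Every Huber estimate from the sample lies within $W$ of $\mu$. Thus $|R-1|\le B'|\omega|W$ in case (9). In case (8), $|R-1|\le e^{3|\omega|W}-1$, because truncation is a projection onto a disc containing $1$. Consequently
$$\{\mathbb E|R(\omega)-1|^2\}^{1/2}\le CB'\min(1,|\omega|\sigma\sqrt n). \tag{13}$$
The integral of the right side against $d\omega/|\omega|$ over $[-\omega_k,\omega_k]$ is at most $CB'\log n$. Replacing $R$ by $1$ turns $Z$ into a probability, so $(\mathbb EZ^2)^{1/2}\le CB'\log n$.

*Step 2 (The third quarter).* Choose $x_0$ to minimize $p=\mathbb P(|X-x_0|>\tau/8)$, and choose $t_0$ with $\mathbb E\psi_\tau(X-t_0)=0$. Let $E$ be the event that, on the third quarter, the following two conditions hold:

- the empirical distribution function is uniformly within $n^{-1/4}/4$ of the true one;
- the average of $\psi_\tau(X_i-t_0)$ is at most $\sigma n^{-7/16}$ in absolute value.

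Since $\psi_\tau$ is 1-Lipschitz, $\operatorname{var}\psi_\tau(X-x)\le\sigma^2$ for every $x$. The Dvoretzky–Kiefer–Wolfowitz and Chebyshev inequalities give $\mathbb P(E^{\mathrm c})\le Cn^{-1/8}$. By Cauchy–Schwarz, $E^{\mathrm c}$ contributes at most $CB'n^{-1/16}\log n\le Ce^{-k/80}\log n$ to (12).

We now condition on the third quarter and assume $E$. Then $p\le1.5n^{-1/4}$ in the concentrated case, and $p\ge0.5n^{-1/4}$ otherwise.

*Step 3 (The case (9)).* Fix $x$, and let $\nu$ and $v$ be the mean and variance of $\psi_\tau(X-x)$. The event $f_s>x$ is the event $\sum_{i\le s}\psi_\tau(X_i-x)>0$.

Suppose $|\nu|\le\tau/2$. Then $|\psi_\tau(X-x)-\nu|\le\tau/8$ implies $|X-x-\nu|\le\tau/8$, so $p\le64v/\tau^2$. With $a=\nu\sqrt{n/v}$, the Berry–Esseen theorem gives
$$\big|\mathbb P(f_s>x)-\Phi(a\sqrt{s/n})\big|\le Cn^{-3/8}\qquad(n/8\le s\le n). \tag{14}$$
If $|\nu|>\tau/2$, Chebyshev's inequality gives (14) with $a=\pm\infty$.

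The function $g(y)=\Phi(a/\sqrt y)$ is analytic on the disc $|y-8|\le7.5$. Integrating the normal density along a ray shows that
$$|g(y)|\le\tfrac12+\tfrac12\{\cos(\arg y)\}^{-1/2}\le2$$
on this disc. On its boundary, $|\zeta-y_l|\ge y_l-1/2\ge(15/14)(y_l-1)$. Hermite's interpolation formula therefore gives
$$\Big|g(1)-\sum_l\gamma_lg(y_l)\Big|=\Big|\frac1{2\pi\mathrm i}\oint\frac{g(\zeta)}{\zeta-1}\prod_l\frac{1-y_l}{\zeta-y_l}\,d\zeta\Big|\le30(14/15)^J.$$
Together with (14), this yields
$$\sup_x\Big|\mathbb P(f_n>x)-\sum_l\gamma_l\mathbb P(f_{n_l}>x)\Big|\le Ce^{-ck}.$$
The conditional mean of $Z$ is $\sum_l\gamma_l\mathbb P(|f_{n_l}-\mu+h\xi|\le t)$. Averaging over $\xi$ bounds its bias by $Ce^{-ck}$.

*Step 4 (The case (8)).* We use a deterministic fact. Suppose a distribution puts mass at most $q\le1/16$ outside $[x_0-\tau/8,x_0+\tau/8]$. Checking signs at $x_0\pm\tau/4$ shows that each of its Huber roots $f$ lies within $\tau/4$ of $x_0$. For $|x-x_0|\le\tau/4$, let $A(x)$ be its mean of $\psi_\tau(\cdot-x)$. Points inside the interval contribute $f-x$ to $A(x)-A(f)$, and the others contribute between $0$ and $f-x$. Hence
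$$|f-x|\le2|A(x)|,\qquad|f-x-A(x)|\le2q|A(x)|. \tag{15}$$

Applied to the population and to the third quarter, this shows that $t_0$ and $f'$ lie within $\tau/4$ of $x_0$, and that $|f'-t_0|\le2\sigma n^{-7/16}$. Thus $Y=\psi_\tau(X-f')$ satisfies $|\mathbb EY|\le2\sigma n^{-7/16}$ and $\mathbb EY^2\le2\sigma^2$.

For a fresh sample of size $n$, we have $q\le2n^{-1/4}$ and $|\bar Y_n|\le3\sigma n^{-7/16}$ except with probability $Cn^{-1/8}$. Then (15) gives $|f_n-f'-\bar Y_n|\le12\sigma n^{-11/16}$. The density of $h\xi$ is at most $\omega_k/\pi$. Replacing $f_n$ by $f'+\bar Y_n$ therefore changes the probability in (12) by at most $Cn^{-1/8}$.

Put $w=\mathbb Ee^{\mathrm i\omega Y/n}-1$, so that $|w|\le C\theta\sqrt k\,n^{-15/16}$. The characteristic function of $f'+\bar Y_n$ is $e^{\mathrm i\omega f'}(1+w)^{4m}$. The untruncated statistic $\Gamma^0$ in (8) has mean $e^{\mathrm i\omega f'}(1+4w)^m$. Their ratio is $\exp\{O(n|w|^2)\}$, so they differ by at most $C\theta kn^{-7/8}$.

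Finally, $|4e^{\mathrm iy}-3|^2=1+24(1-\cos y)\in[1,1+12y^2]$. Thus $|\Gamma^0|\ge1$ and $\mathbb E|\Gamma^0|^2\le e^{\theta^2k/600}$, which gives
$$\mathbb E|\Gamma-\Gamma^0|\le\mathbb E(|\Gamma^0|^2-1)/B'\le\theta e^{k/600-k/20}.$$
Integrating the last two errors against $d\omega/|\omega|$ completes the proof of (12).

*Step 5 (Averaging over coordinates).* Let $\widetilde F_{\boldsymbol\tau,h}(t)$ be the average over coordinates of $Z(t,h)$ at the assigned parameters. Let $F_{\boldsymbol\tau,h}$ be $F_{\boldsymbol a,h}$ at $\boldsymbol a=\widehat{\boldsymbol\mu}^{(n)}_{\boldsymbol\tau}$. All suprema below are over $\boldsymbol\tau$, $t$ and $h\ge h_0$.

Condition on the last two quarters and repeat the proof of (11), with coefficients bounded by $B'$. Since $r\ge d$, this gives
$$\mathbb E\sup|\widehat F-\widetilde F|\le4NB'e^{-k/5}.$$
Next, sum over groups and grid values, using independence of the coordinates and (13), to get
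$$\mathbb E\sup|\widetilde F-\mathbb E\widetilde F|\le CN\sqrt{M/d}\,B'\log n.$$
Inequality (12) bounds $\sup|\mathbb E\widetilde F-\mathbb EF|$.

For a group $G_g$ and a grid value, count the errors that fall in an interval. By symmetrization and Doob's inequality, the largest centered count over all intervals has expected absolute value at most $8|G_g|^{1/2}$. Averaging over $\xi$ gives
$$\mathbb E\sup|F-\mathbb EF|\le8N\sqrt{M/d}.$$

Since $M/d\le e^{-k}$, these bounds show that $\mathbb E\sup|\widehat F-F|\le CN\log(n)e^{-ck}$. Markov's inequality and Lemma 1 prove the theorem. □

### B.2 Proof of Theorem 3

By scaling, take $\sigma=1$. Put
$$z=\log(1/\delta),\qquad k=\min\{n,\lceil\log(d/(M\delta))\rceil\},\qquad\ell=\lfloor z/10\rfloor,$$
$$R=\frac{\sqrt{k/n}}{400},\qquad b=\frac{e^{-20}R\ell}{27k}.$$
For small $c_0$ we have $z/20\le\ell\le z\le k$ and $b\asymp\rho$. The grid is $\mathcal T=\{b/4,6b\}$. Let $D_x$ denote the point mass at $x$.

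*Step 1 (The distributions).* Let $P^\circ=\frac23D_{-b}+\frac13D_{5b}$. For $|u|\le R$, define
$$P_u=0.99P^\circ+\Big(\frac1{200}+\frac{u-0.99b}2\Big)D_1+\Big(\frac1{200}-\frac{u-0.99b}2\Big)D_{-1}.$$
This law has mean $u$, and each of $\pm1$ has mass at least $1/400$.

By Hoeffding's inequality, the four frequencies among $n'$ observations are within $0.005$ of their means except with probability $8e^{-n/40000}\le8\delta^2$. In that case the empirical law is within $0.04<1/24$ of $P^\circ$ in $\ell_1$-distance. More than half of the observations then equal $-b$, so the estimate with $\tau=b/4$ is within $b/4$ of $-b$. For $\tau=6b$, the mean score under $P^\circ$ at $b\pm b/4$ is $\mp b/4$. The empirical score differs from it by less than $b/4$, so this estimate is within $b/4$ of $b$.

*Step 2 (Two priors).* Let $g$ be a real polynomial of degree at most $k$ with $|g|\le1$ on $[-R,R]$. Bernstein's growth inequality $|g(R\cos\zeta)|\le e^{k|\operatorname{Im}\zeta|}$ implies $|g(w)|\le e^{2k|\operatorname{Im}w|/R}$ when $|\operatorname{Re}w|\le R/2$. Cauchy's estimate on circles of radius $R\ell/(4k)$ then gives
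$$\max_{|x|\le3b}|g^{(\ell)}(x)|/\ell!\le e^{\ell/2}\{4k/(R\ell)\}^\ell.$$

Interpolate $g$ at the nodes $-b+2bl/\ell$, $0\le l<\ell$. At either of $\pm3b$, the interpolation error is at most $\{27bk/(R\ell)\}^\ell=e^{-20\ell}\le\delta$. The absolute Lagrange weights at either point sum to at most
$$\frac{(4\ell)^{\ell-1}}{(\ell-1)!}\le(4e)^{\ell-1}\le\delta^{-1/4}/4.$$
By the Hahn–Banach and Riesz theorems, the difference of the two interpolation errors is represented by a signed measure $\kappa$ on $[-R,R]$ with total variation norm at most $2\delta$. Thus $D_{-3b}-D_{3b}-\lambda-\kappa$ annihilates all polynomials of degree at most $k$, where $\lambda$ is supported in $[-b,b]$ and has norm at most $\delta^{-1/4}/2$.

Using positive and negative parts, define
$$\Pi_\pm=\delta^{1/4}(D_{\pm3b}+\lambda^\pm+\kappa^\pm)+w_0D_0,$$
where a common $w_0\ge0$ makes both probability measures. Their first $k$ moments agree. Apart from mass at most $2\delta^{5/4}$, $\Pi_-$ is supported in $[-3b,b]$ and $\Pi_+$ in $[-b,3b]$.

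*Step 3 (A coupling).* Write $dP_u/dP_0=1+u\,s(x)$, where $\mathbb E_0s=0$ and $\mathbb E_0s^2\le200$. Let $\mathsf M_\pm=\int P_u^{\otimes n}\,\Pi_\pm(du)$. Expand $\prod_i\{1+u\,s(x_i)\}$ and use orthogonality. The squared $L^2(P_0^{\otimes n})$-distance between the densities of $\mathsf M_+$ and $\mathsf M_-$ is then at most
$$4\sum_{k<l\le n}\binom nl(200R^2)^l\le4\sum_{k<l\le n}e^{-5l}.$$
The sum is empty if $k=n$. In all cases, $\mathrm{TV}(\mathsf M_+,\mathsf M_-)\le M\delta/d$.

Next, $n\chi^2(P_{-3b},P_{3b})\le7200nb^2\le z/8$. The Bretagnolle–Huber inequality $\int dP\wedge dQ\ge e^{-\mathrm{KL}(P,Q)}/2$ shows that
$$\mathsf N=\delta^{1/4}\big(P_{-3b}^{\otimes n}\wedge P_{3b}^{\otimes n}\big)$$
has mass at least $\sqrt\delta$.

Under $\Pi_\pm$, the joint law of the mean and the data dominates $D_{\pm3b}\otimes\mathsf N$. Couple these two components with identical data, and couple the remainders so that the data agree with maximal probability. The resulting pairs $(\mu^\pm,X^\pm)$ satisfy
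$$\mathbb P(X^+\ne X^-)\le M\delta/d,\qquad\mathbb P(\mu^-=-3b,\ \mu^+=3b)\ge\sqrt\delta. \tag{16}$$

*Step 4 (Conclusion).* Take an independent copy of this coupling for each coordinate. Give each group an independent uniform sign, and use the corresponding means and data in that group. This defines a prior over distributions with independent coordinates.

The oracle can use $b/4$ in negative groups and $6b$ in positive groups. By Steps 1 and 2, each of its errors exceeds $9b/4$ with probability at most $2\delta^{5/4}+8\delta^2$. By Markov's inequality, its deviation at level $\delta$ exceeds $9b/4$ with probability at most $2\delta^{1/4}+8\delta$.

Call a group matched if $X_j^+=X_j^-$ for all its coordinates, and flip the signs of all matched groups. The new signs are still uniform and independent of the coupled array. We thus obtain a second mean vector with the same data and the same joint law.

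By (16), each group is unmatched with probability at most $2\delta$. So unmatched groups contain at most $\sqrt\delta\,d/4$ coordinates, except with probability $8\sqrt\delta$. By Chebyshev's inequality and $\delta d\ge1$, at least $\sqrt\delta\,d/2$ coordinates have $\mu_j^\pm=\pm3b$, except with probability $4\sqrt\delta$. Outside these events, the two mean vectors differ by $6b$ in at least $\sqrt\delta\,d/4>4\delta d$ coordinates.

Any estimate then has $Q_{2\delta}\ge3b$ for one of the two mean vectors. Hence, under the prior, the excess over the oracle is at least $3b/4$ with probability at least
$$\tfrac12-6\sqrt\delta-2\delta^{1/4}-8\delta\ge0.4.$$
The same bound must hold for some fixed mean vector. □

### B.3 Proof of Corollary 1

The lower bounds follow from Theorem 3. For the upper bounds, take $\varepsilon=1$ and write $z=\log(1/\delta)$.

For $z\le c_0n$, the median-of-means estimator has error at most $C\sigma\sqrt{z/n}$ with probability at least $1-\delta^2$, and it does not use $\sigma$ (Devroye et al., 2016). Apply it to each coordinate. By Markov's inequality, $Q_{2\delta}\le C\sigma\sqrt{z/n}$ with probability at least $1-\delta/2$.

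(i) Let $k=\min\{n/4,\log(d/M)\}$. If $k\ge15z$, train on the first half and validate on the second. Theorem 1 gives excess at most $C\sigma z/\sqrt{nk}\le C\rho$, with failure probability at most $32\delta$. Otherwise $\log(d/M)<15z$, and median-of-means attains $C\rho$.

(ii) Let $k=\log\min(n,d/M)$, so that $\log(d/M)\le Ak$. With $c$ as in Theorem 2, our assumptions ensure $\log n\le e^{ck/2}$. If $k\ge C'z$ for a large absolute constant $C'$, that theorem gives excess at most $C\sqrt A\,\rho$, with failure probability at most $C\delta^{-2}e^{-ck/2}\le1/3$. Otherwise $\log(d/(M\delta))\le(1+AC')z$, and median-of-means attains the same bound. □

## C Proof of Theorem 4

The function
$$g(y)=\int_{-1}^1(1-|x|)e^{\mathrm ixy}\,dx=\Big\{\frac{\sin(y/2)}{y/2}\Big\}^2$$
satisfies $g(0)=1$ and $0\le g(y)\le\min(1,4/y^2)$. Since $u=2/(\omega_k\sqrt\varepsilon)$, the average $V(R)=|R|^{-1}\sum_{j\in R}g(\omega_k\mu_j)$ lies between $\mathrm{FDP}_0(R)$ and $\mathrm{FDP}_u(R)+\varepsilon$.

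Conditionally on the training data, Proposition 1 gives
$$\mathbb E|\widehat V(R_l)-V(R_l)|\le6e^{-k/5}\int_{-1}^1(1-|x|)|x|\,dx=2e^{-k/5}.$$
Markov's inequality and a union bound over $l$ complete the proof. □
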